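# Optimal Fill Distance Bounds and Exact Exponents for Kernel Interpolation and Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Young and Leith bounded the uniform error of kernel regression with a $C^{2k}$ kernel by $C(h^k+\sqrt\lambda)$, where $h$ is the fill distance and $\lambda$ the smoothing parameter. We strengthen this in two steps. For the same kernels and domains we prove a bound of optimal order in $h$ and $\lambda$, with explicit constants that do not depend on the dimension. For exponential quadratic, inverse multiquadric and Gevrey kernels we then determine the worst case error over all sample sets in a ball. Up to polynomial factors it is, in every dimension, a leave-one-out prediction error for equally spaced points on a diameter. This gives the exact constant in the classical rate $e^{-c/h}$ for inverse multiquadrics, the exact exponent for Gevrey kernels, and the exact exponential rate at which the error departs from $\sqrt\lambda$ for the exponential quadratic kernel.**

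## I. Introduction

Kernel methods recover a function $g$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ from its values on a finite subset $X$ of a domain $\mathcal X\subset\mathbb R^n$. Uniform error bounds for the estimate $\hat g_\lambda$ are used in quadrature, in Gaussian process optimisation and in choosing the smoothing parameter $\lambda$. Young and Leith [1, Theorem 5] gave such a bound for any $C^{2k}$ kernel on a domain with an interior cone condition. If the fill distance $h$ is below a constant times $k^{-2}$, then

$$\|D^\alpha(g-\hat g_\lambda)\|_{L_\infty(\mathcal X)}\le C\big(h^{k-|\alpha|}+\sqrt\lambda\,h^{-|\alpha|}\big)\|g\|_{\mathcal H}.\tag{1}$$

This leaves two questions. The second term does not decrease as points are added, so what is the true dependence on $\lambda$? Also, the kernels that motivate (1) are infinitely smooth, so their error is governed by the growth of $C$ with $k$. What is the true error for these kernels?

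We answer the first question in the generality of [1], and the second on balls of any dimension. For smooth kernels the expected answer, the interpolation error plus $\sqrt\lambda$, turns out to be wrong by an exponential factor, which we compute.

## II. Related Work

The order $h^{k-|\alpha|}$ for interpolation appears in Wendland [2, Ch. 11], and the term $\sqrt\lambda$ in Wendland and Rieger [3]. For Sobolev kernels, a better dependence on $\lambda$ can be derived from the sampling inequalities of [4]. For general kernels, [5] bounds the posterior variance by counting nearby samples, using low order smoothness only.

Madych and Nelson [6] proved exponential rates for smooth kernels, with constants in the exponent that deteriorate rapidly with $n$. The closest work that includes regularisation is by Rieger and Zwicknagl [7]. For the exponential quadratic kernel their bounds have the form $e^{c\log h/\sqrt h}+C\sqrt\lambda$ on Lipschitz domains and $e^{c\log h/h}+C^{1/h}\sqrt\lambda$ on cubes. They obtain better rates by oversampling near the boundary [8]. More precise results exist in one variable [9], and Karvonen and Oates [10] treat Cartesian grids and bring Gevrey kernels into Gaussian process regression. To our knowledge the exponents in Theorem 4 below have not been determined before for scattered multivariate data.

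Several of our tools come from elsewhere. For equally spaced points on an interval, the growth of polynomials was found by Coppersmith and Rivlin [11] and Rakhmanov [12], and the resulting conflict between accuracy and stability is studied in [13], [14]. Lemma 2 is a multivariate form of the upper bound in [11], and it passes from the interior to the boundary as in [14, Remark 3.4]. Restricting a band-limited function to a line through its maximum is a known route to Beurling's sampling theorem [15]. Radial multipliers that vanish on equally spaced spheres, and the extremal role of concentric spheres, come from the polynomial plank theorem of Glazyrin, Karasev and Polyanskii [16]. Our new step is to build the multiplier from an optimal linear predictor. This makes the method apply to functions that are neither polynomials nor band-limited, and connects the problem to the Szegő–Kolmogorov prediction formula [17].

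## III. Outline of Result

The main results are Theorems 3 and 4 in Section VII. In its simplest form, Theorem 3 replaces (1) by

$$\|D^\alpha(g-\hat g_\lambda)\|_{L_\infty(\mathcal X)}\le C\max\big\{h,(\lambda h^n)^{1/(2k+n)}\big\}^{k-|\alpha|}\|g\|_{\mathcal H},$$

and this order is optimal. The full version tracks $k$ explicitly and needs $h$ to be only of order $1/k$.

Theorem 4 concerns the worst case error $\mathcal E(h,\lambda)$ over all sets of fill distance at most $h$ in the unit ball, defined in Section IV. For example, the inverse multiquadrics $(a^2+|x-y|^2)^{-\gamma}$ satisfy, in every dimension,

$$\log\mathcal E(h,0)=\frac1{2h}\int_0^2\log\tanh\frac{\pi t}{2a}\,dt+O(\log(1/h)).$$

For the exponential quadratic kernel, with $m=\log(1/\lambda)/\log\log(1/\lambda)$,

$$\mathcal E(h,\lambda)=\sqrt\lambda\,\exp\big((\tfrac12+o(1))\,hm^2\big)$$

when $\lambda\to0$, $hm\to0$ and $hm^2/\log(1/h)\to\infty$.

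## IV. Reproducing Kernel Hilbert Spaces

We write $|\cdot|$ for the Euclidean norm, $B(z,\rho)$ for a closed ball, and $\|f\|_A=\sup_A|f|$. We also put $|f|_{X,2}^2=\sum_{x\in X}f(x)^2$ and $\operatorname{sinc}t=\sin t/t$. Throughout, $h$ is an upper bound for the fill distance $\sup_{x\in\mathcal X}\min_{y\in X}|x-y|$.

Let $\mathcal K$ be a positive semidefinite $C^{2k}$ kernel on an open set containing $\mathcal X$. With $\partial_v$ denoting a directional derivative, put

$$M_k=\frac1{k!}\sup_{x\in\mathcal X,\ |v|=1}\Big(\partial_{v,x}^k\partial_{v,y}^k\mathcal K(x,y)\big|_{y=x}\Big)^{1/2},$$

which we assume finite. The derivative reproducing property [18] gives

$$|f|_k:=\frac1{k!}\sup_{|v|=1}\|\partial_v^kf\|_{\mathcal X}\le M_k\|f\|_{\mathcal H}.\tag{2}$$

We allow perturbed data $y_x=g(x)+\nu_x$, so that [1] is the case $\nu=0$. For $\lambda>0$ the estimate $\hat g_\lambda$ minimises $\sum_{x\in X}(u(x)-y_x)^2+\lambda\|u\|_{\mathcal H}^2$ over $u\in\mathcal H$. For $\lambda=0$ we take $\nu=0$, and $\hat g_0$ is the interpolant of least norm. Define

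$$E_\alpha(X,\lambda)=\sup\big\{\|D^\alpha f\|_{\mathcal X}:\ \|f\|_{\mathcal H}^2+\lambda^{-1}|f|_{X,2}^2\le1\big\},$$

where for $\lambda=0$ the constraint means $\|f\|_{\mathcal H}\le1$ and $f|_X=0$.

Let $f=g-\hat g_\lambda$. The objective at $g$ equals $|\nu|^2+\lambda\|g\|_{\mathcal H}^2$, and it exceeds its nonnegative minimum by $|f|_{X,2}^2+\lambda\|f\|_{\mathcal H}^2$. Hence

$$\|D^\alpha(g-\hat g_\lambda)\|_{\mathcal X}\le E_\alpha(X,\lambda)\big(\|g\|_{\mathcal H}^2+|\nu|^2/\lambda\big)^{1/2}.\tag{3}$$

For $\lambda=0$ this holds without the last term, by orthogonal projection. No method has a smaller constant in (3), because the pairs $(g,\nu)=\pm(f,-f|_X)$ give the same data for any $f\in\mathcal H$. The quantity $E_0$ is also the largest posterior standard deviation of Gaussian process regression with noise variance $\lambda$ [19]. We set

$$\mathcal E(h,\lambda)=\sup\{E_0(X,\lambda):\ X\subset\mathcal X\text{ finite, with fill distance at most }h\}.$$

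**Definition 1.** A kernel has *type* $(a,\beta)$, with $a,\beta>0$, if $\mathcal K(x,y)=\int_{\mathbb R^n} e^{\mathrm i\xi\cdot(x-y)}S(\xi)\,d\xi$ with $S$ even, and for some $C_0$, all $\xi$ and all $t\ge0$,

$$S(\xi)\ge(2+|\xi|)^{-C_0}e^{-a|\xi|^\beta},\qquad\int_{|\xi|\ge t}S(\xi)\,d\xi\le(2+t)^{C_0}e^{-at^\beta}.$$

Exponential quadratic kernels have $\beta=2$. The inverse multiquadric $(a^2+|x-y|^2)^{-\gamma}$, $\gamma>0$, has type $(a,1)$, by the formula for its Fourier transform [2, Theorem 6.13]. Gevrey kernels have $\beta<1$.

For such kernels, $\mathcal H$ consists of the real functions $f(x)=\int e^{\mathrm i\xi\cdot x}u(\xi)\,d\xi$ with $\|f\|_{\mathcal H}^2=\int|u|^2/S<\infty$. Let $f_t$ be the same integral taken over $|\xi|<t$, so that $f_t=0$ for $t\le0$. For $t\ge0$, Cauchy–Schwarz gives

$$\|f-f_t\|_{\mathbb R^n}^2\le(2+t)^{C_0}e^{-at^\beta}\|f\|_{\mathcal H}^2.\tag{4}$$

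If a real $f\in L_2(\mathbb R^n)$ has spectrum in $B(0,t)$, Plancherel's theorem gives

$$\|f\|_{\mathcal H}^2\le(2+t)^{C_0}e^{at^\beta}\|f\|_{L_2}^2.\tag{5}$$

## V. Bounds on Convergence Rate

This section gives two ways of bounding a function by its values on a dense set. The first applies to polynomials on any convex body. The second is specific to balls and works up to the critical density.

**Definition 2.** $\mathcal B_\tau$ is the class of bounded continuous functions on $\mathbb R^n$ whose distributional Fourier transform is supported in $B(0,\tau)$.

By the Paley–Wiener–Schwartz theorem, these are the bounded functions with an entire extension that is $O((1+|z|)^pe^{\tau|\operatorname{Im}z|})$ for some $p$. One may then take $p=0$. Products add bandwidths, and restriction to a line does not increase them. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, an even $G\in\mathcal B_\tau$ of one variable gives a radial function $G(|x|)\in\mathcal B_\tau$.

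**Lemma 1.** *If $F\in\mathcal B_\tau$ is real and $|F|\le M$, then $\arcsin(F/M)$ is $\tau$-Lipschitz.*

*Proof.* On each line this is the Duffin–Schaeffer inequality $F'^2+\tau^2F^2\le\tau^2M^2$; see [20, Sec. 11.4]. □

**Lemma 2.** *Let $D$ be a compact convex set containing $B(z,\rho)$, and let $Y\subset D$ meet every ball of radius $H$ contained in $D$. If $m\ge1$ and $50mH\le\rho$, then every real polynomial $p$ of degree at most $m$ satisfies*

$$\|p\|_D\le5\exp(60m^2H/\rho)\,\|p\|_Y.$$

*Proof.* Put

$$\epsilon=\frac{20mH}\rho+\frac1{4m},\qquad d=\epsilon^2\rho,\qquad t=\frac{21}{20}\epsilon^2.$$

Then $\epsilon\le0.65$, so $t\le1/2$. Also $d\ge20H$ by the arithmetic-geometric mean inequality, so $d+H\le t\rho$. Let $D'=z+(1-t)(D-z)$. It contains $B(z,\rho/2)$, and $D'+B(0,t\rho)\subset D$ by convexity. Chebyshev's extremal inequality on rays from $z$ gives, for $u\ge0$,

$$\|p\|_{z+(1+u)(D'-z)}\le\cosh\big(m\operatorname{arcosh}(1+2u)\big)\|p\|_{D'}\le e^{2m\sqrt u}\|p\|_{D'}.\tag{6}$$

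Let $x_1$ maximise $|p|$ on $D'$. Taking $u=2s/\rho$ in (6) shows that $|p(x)|\le e^{2m\sqrt{2s/\rho}}|p(x_1)|$ whenever $|x-x_1|=s$.

We cancel this growth with a product of Ingham's type [21]. Let $q=2\sqrt2\,m\epsilon$, let $a_0=e/d$ and $a_j=(e/d)\min\{1,q^2/j^2\}$ for $j\ge1$, and put $G(s)=\prod_{j\ge0}\operatorname{sinc}(a_js)$. Then $|G|\le G(0)=1$, and $G\in\mathcal B_\tau$ with $\tau=\sum a_j\le e(1+2q)/d$. In particular

$$\tau H\le e(1+4\sqrt2)/20<\pi/3.$$

For $s\ge d$, each factor with $j\le q\sqrt{s/d}$ has modulus at most $1/e$. Thus $|G(s)|\le e^{-2m\sqrt{2s/\rho}}$ for $s\ge d$.

It follows that $F(x)=p(x)G(|x-x_1|)$ lies in $\mathcal B_\tau$, and that $|F|$ attains its global maximum at some $x_0\in B(x_1,d)$. The ball $B(x_0,H)$ lies in $D$, so it contains a point $y\in Y$. By Lemma 1,

$$|p(y)|\ge|F(y)|\ge\cos(\pi/3)\,|F(x_0)|\ge\tfrac12\|p\|_{D'}.$$

Finally, (6) with $u=t/(1-t)\le2t$ gives $\|p\|_D\le e^{3m\epsilon}\|p\|_{D'}$. Here $3m\epsilon=60m^2H/\rho+3/4$, and $2e^{3/4}<5$. □

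For the second bound, fix an integer $N\ge2$. From now on we put

$$\delta=\frac2N,\qquad\tau=\frac\pi\delta,\qquad t_j=-1+\big(j-\tfrac12\big)\delta\quad(j\in\mathbb Z).$$

The nodes in $[-1,1]$ are $t_1,\dots,t_N$, and $-t_j=t_{N+1-j}$. We will use the identity $\sum_j\operatorname{sinc}^2\tau(t-t_j)=1$.

**Lemma 3.** *Let $F=F_0+r$, where $F_0\in\mathcal B_\tau$ and $r$ are real and continuous on $\mathbb R^n$. Suppose that for some $z\in\mathbb R^n$ and $\eta>0$:*

1) *$|r|\le\eta$ everywhere, and $\sum_jr(z+t_jv)^2\le\eta^2$ for all unit vectors $v$;*
2) *$F(z+t_jv)=0$ for all unit vectors $v$ and all $j\notin\{1,\dots,N\}$;*
3) *every point of $B(z,1)$ is within $1/(N+1)$ of a point where $|F|\le\eta$.*

*Then $\|F\|_{\mathbb R^n}\le15(N+1)^2\eta$.*

*Proof.* We first show that $|F|$ nearly attains its supremum in the ball. Fix $v$ and put

$$F_1(t)=F_0(z+tv)+\sum_jr(z+t_jv)\operatorname{sinc}\tau(t-t_j).$$

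Then $F_1\in\mathcal B_\tau$ and $|F_1(t)-F(z+tv)|\le2\eta$. Moreover $F_1(t_j)=0$ for $j\notin\{1,\dots,N\}$.

Let $w(t)=\prod_{j=1}^N(t-t_j)$. The function $P(t)=F_1(t)w(t)/\sin\tau(t-t_1)$ is entire and $O(|t|^N)$ at infinity, so it is a polynomial of degree at most $N$. Let $A=\|F_1\|_{[-1,1]}$. At the points $s_i=-1+i\delta$, $0\le i\le N$, we have $|P(s_i)|\le A|w(s_i)|$, and the $w(s_i)$ alternate in sign. For $|t|>1$ the Lagrange basis polynomials $\ell_i(t)$ of these points also alternate in sign. Therefore

$$|P(t)|\le A\sum_i|w(s_i)\ell_i(t)|=A|w(t)|,\qquad|t|>1,$$

and so $|F_1|\le A$ on $\mathbb R$. As $v$ was arbitrary, $\|F\|_{\mathbb R^n}\le\|F\|_{B(z,1)}+4\eta$.

Put $M=\|F\|_{\mathbb R^n}+\eta$, so that $|F_0|\le M$. We may assume $M\ge6\eta$. There is $x_0\in B(z,1)$ with $|F_0(x_0)|\ge M-6\eta$, and there is a point within $1/(N+1)$ of $x_0$ where $|F_0|\le2\eta$. For $0\le u\le1$, both $\arccos(1-u)$ and $\arcsin u$ are at most $\frac\pi2\sqrt u$. Lemma 1 therefore gives

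$$\frac\pi2\cdot\frac N{N+1}\ge\frac\pi2-\frac\pi2\big(\sqrt6+\sqrt2\big)\sqrt{\eta/M}.$$

The claim follows since $(\sqrt6+\sqrt2)^2<15$. □

## VI. Bounds in Terms of Fill Distance

We now turn each of the two lemmas into a bound in terms of $h$.

**Definition 3.** $\mathcal X$ satisfies an *interior cone condition* with radius $R_0$ and angle $\varphi\in(0,\pi/2)$ if for each $x\in\mathcal X$ there is a unit vector $v_x$ such that $\{x+tv:\ |v|=1,\ v\cdot v_x\ge\cos\varphi,\ 0\le t\le R_0\}\subset\mathcal X$. We write $\kappa=\sin\varphi/(1+\sin\varphi)$.

**Theorem 1.** *Let $\mathcal X$ satisfy this condition, let $f$ be $C^k$ on an open set containing $\mathcal X$, and let $|\alpha|<k$. For all $s\ge h$ and all $r$ with $100ks/\kappa\le r\le R_0$,*

$$\|D^\alpha f\|_{\mathcal X}\le5\Big(\frac{2k^2}{\kappa r}\Big)^{|\alpha|}\exp\Big(\frac{120k^2s}{\kappa r}\Big)\Big(r^k|f|_k+(h/s)^{n/2}|f|_{X,2}\Big).$$

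*Proof.* Fix $x\in\mathcal X$, and let $D$ be its cone truncated at radius $r$. This set is convex and contains a ball of radius $\rho=\kappa r$ [2, Lemma 3.7]. Let

$$Y=\{y\in X\cap D:\ |f(y)|\le(h/s)^{n/2}|f|_{X,2}\}.$$

Suppose $B(c,2s)\subset D$. The balls of radius $h$ around the points of $X\cap B(c,2s)$ cover $B(c,s)$. Comparing volumes, there are at least $(s/h)^n$ such points, so one of them lies in $Y$. Hence Lemma 2 applies with $H=2s$ and $m=k$.

Let $p$ be the Taylor polynomial of $f$ at $x$ of degree $k-1$. Then $\|f-p\|_D\le r^k|f|_k$, so $\|p\|_Y$ is at most the last bracket in the statement, and Lemma 2 bounds $\|p\|_D$.

On a convex body of minimal width $w$, a polynomial of degree at most $k$ satisfies $\||\nabla p|\|_D\le(4k^2/w)\|p\|_D$ [22]. We apply this $|\alpha|$ times, with $w\ge2\rho$, and use $D^\alpha f(x)=D^\alpha p(x)$. □

Exact exponents need a comparison with a problem in one variable. For $c\in\mathbb R^N$ let $\psi_c(\omega)=\sum_{j=1}^Nc_je^{\mathrm i\omega t_j}$. Define a positive definite symmetric Toeplitz matrix $T$ by

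$$c^{\top}Tc=\frac1{2\tau}\int_{-\tau}^\tau|\psi_c(\omega)|^2\big(\lambda+e^{-a|\omega|^\beta}\big)\,d\omega\ \ge\ \lambda|c|^2,$$

and put

$$\Sigma_N=\max_{1\le i\le N}\ \min_{c:\,c_i=1}c^{\top}Tc=\max_i\frac1{(T^{-1})_{ii}}.$$

This is the largest leave-one-out prediction variance of $N$ consecutive terms of a stationary sequence. It does not depend on $n$.

**Theorem 2.** *Let $\mathcal X=B(0,1)\subset\mathbb R^n$ and let $\mathcal K$ have type $(a,\beta)$. There is $C=C(n,\mathcal K)$ such that for all $N\ge2$ and $0\le\lambda\le1$,*

$$N^{-C}\,\mathcal E\Big(\frac1{N+1},\lambda\Big)\le\sqrt{\Sigma_N}\le N^C\,\mathcal E\Big(\frac1{N-1},\lambda\Big).$$

*Proof.* The constant $C$ may change from line to line. Let $\epsilon=N^{-\beta-1}$, so that $(t+2\epsilon)^\beta\le t^\beta+C$ for $0\le t\le\tau$. For $0\le\rho\le2$ define

$$\zeta_\rho(x)=\big(\cos\epsilon|x|-\cos\epsilon\rho\big)\operatorname{sinc}^n(\epsilon|x|/n).$$

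This function lies in $\mathcal B_{2\epsilon}$ and vanishes on the sphere $|x|=\rho$. It satisfies $|\zeta_\rho(x)|\le2\min\{1,n/(\epsilon|x|)\}$ and $\|\zeta_\rho\|_{L_2}\le N^C$. Moreover

$$|\zeta_\rho(x)|\ge N^{-C}\quad\text{if }|x|\le1\text{ and }\big||x|-\rho\big|\ge N^{-2}.\tag{7}$$

*First inequality.* Let $h=1/(N+1)$, let $\|f\|_{\mathcal H}\le1$ with $|f|\le\sqrt\lambda$ on $X$, and fix $x^*\in\mathcal X$. Write $x^*=z+t_iv_0$ with $|v_0|=1$, $1\le i\le N$ and $|z|\le1/N$. Choose $c$ with $c_i=1$ and $c^{\top}Tc\le\Sigma_N$, and put

$$W(t)=\sum_{j=1}^N(-1)^jc_j\operatorname{sinc}\tau(t-t_j)=\frac1{2\tau}\int_{-\tau}^\tau\widetilde W(\omega)e^{\mathrm i\omega t}\,d\omega,$$

where $\widetilde W(\omega)=\sum_j(-1)^jc_je^{-\mathrm i\omega t_j}$. The alternating signs shift frequencies by $\tau$, and $c$ is real. Hence

$$|\widetilde W(\omega)|=|\psi_c(\tau-|\omega|)|.\tag{8}$$

We lift $W$ to $\mathbb R^n$. The function

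$$e_\omega(x)=\cos(\omega|x|)+\mathrm i\,(x\cdot v_0)\frac{\sin(\omega|x|)}{|x|}$$

lies in $\mathcal B_{|\omega|}$ and has modulus at most 1. Put $V(x)=\frac1{2\tau}\int_{-\tau}^\tau\widetilde W(\omega)e_\omega(x-z)\,d\omega$. For unit vectors $v$,

$$V(z+tv)=\tfrac12(1+v\cdot v_0)W(t)+\tfrac12(1-v\cdot v_0)W(-t).$$

So $V$ is real, $|V|\le|c|$ and $|V(x^*)|=1$. Also $V(z+t_jv)=0$ for $j\notin\{1,\dots,N\}$.

We apply Lemma 3, with $\zeta=\zeta_{1+h}$, to

$$F=\zeta Vf,\qquad F_0=\operatorname{Re}\frac\zeta{2\tau}\int_{-\tau}^\tau\widetilde W(\omega)\,e_\omega(\cdot-z)\,f_{\tau-|\omega|-2\epsilon}\,d\omega.$$

In each nonzero term the three bandwidths add up to $\tau$, so $F_0\in\mathcal B_\tau$. By (4), (8) and Cauchy–Schwarz,

$$|F-F_0|\le|\zeta|\,\frac{N^C}\tau\int_0^\tau|\psi_c(t)|\,e^{-at^\beta/2}\,dt\le N^C\sqrt{\Sigma_N}\,|\zeta|.$$

The decay of $\zeta$ now gives condition 1) with $\eta=N^C\sqrt{\Sigma_N}$. Condition 2) holds because of the zeros of $V$.

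For condition 3), we have $|F|\le2\sqrt\lambda\,|c|\le2\sqrt{\Sigma_N}$ on $X$, and $F=0$ on the sphere $|x|=1+h$. Every point of $B(z,1)\subset B(0,1+2h)$ is within $h$ of one of these two sets. Lemma 3 and (7) give $|f(x^*)|\le N^C\sqrt{\Sigma_N}$.

*Second inequality.* Let $i$ and $c$ attain $\Sigma_N$. By symmetry we may take $t_i\ge0$. The vector $Tc$ has entry $\Sigma_N$ in position $i$ and zeros elsewhere. So the real function

$$\phi(t)=\frac1{2\tau}\int_{-\tau}^\tau\overline{\psi_c(\omega)}\,e^{-a|\omega|^\beta}e^{\mathrm i\omega t}\,d\omega$$

satisfies $\phi(t_j)=\Sigma_N\mathbf 1_{j=i}-\lambda c_j$ for $1\le j\le N$, where $\lambda|c_j|\le\sqrt{\lambda\Sigma_N}$. Put $\rho=t_i+N^{-2}$ and

$$f(x)=\frac{\phi(|x|)+\phi(-|x|)}{\sqrt{\Sigma_N}}\,\zeta_\rho(x)=\frac1{\tau\sqrt{\Sigma_N}}\int_{-\tau}^\tau\operatorname{Re}\psi_c(\omega)\,e^{-a|\omega|^\beta}\cos(\omega|x|)\,\zeta_\rho(x)\,d\omega.$$

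By (5), $\|\cos(\omega|\cdot|)\zeta_\rho\|_{\mathcal H}\le N^Ce^{a|\omega|^\beta/2}$. The triangle and Cauchy–Schwarz inequalities then give $\|f\|_{\mathcal H}\le N^C$.

Consider the spheres about the origin with radii $t_j\in[0,1]$, with the radius $t_i$ replaced by $\rho$. They lie in $\mathcal X$, and $|f|\le4\sqrt\lambda$ on them. Let $X$ consist of an $N^{-3}$-net of each sphere, with at most $N^C$ points in total. Its fill distance is at most $N^{-1}+N^{-2}+N^{-3}\le1/(N-1)$.

Evaluating $f$ on $|x|=t_i$ and using (7) gives $\sqrt{\Sigma_N}-2\sqrt\lambda\le N^CE_0(X,\lambda)$. The test function $\sqrt\lambda\,\mathcal K(\cdot,0)$ gives $\sqrt\lambda\le N^CE_0(X,\lambda)$. Together these prove the second inequality. □

To evaluate $\Sigma_N$ for $\beta>1$ we need two classical properties of discrete Chebyshev polynomials, and we include a short proof. Put

$$\Phi(t)=\int_0^t\operatorname{artanh}u\,du=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$

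The function $\Phi(t)/t^2$ extends to a continuous positive function on $[0,1]$, with value $1/2$ at $0$.

**Lemma 4.** *Let $P_0,\dots,P_{N-1}$ be the orthonormal polynomials for counting measure on $\{1,\dots,N\}$, and let $\Gamma_{l,N}=|P_l(0)|$. Then $\|P_l\|_{[0,N+1]}=\Gamma_{l,N}$ and*

$$\Gamma_{l,N}^2=\frac{2l+1}N\prod_{j=1}^l\frac{N+j}{N-j}.$$

*In particular, $\log\Gamma_{l,N}=N\Phi(l/N)+O(\log N)$.*

*Proof.* The monic polynomials satisfy [23]

$$p_{l+1}=\Big(t-\frac{N+1}2\Big)p_l-b_lp_{l-1},\qquad b_l=\frac{l^2(N^2-l^2)}{4(4l^2-1)},$$

and $p_l$ has squared norm $Nb_1\cdots b_l$. By induction,

$$\frac{p_{l+1}(N+1)}{p_l(N+1)}=\frac{(l+1)(N+l+1)}{2(2l+1)}.$$

Since $|p_l(0)|=p_l(N+1)$ by symmetry, this gives the product formula. The asymptotic form follows by comparing $\sum_{j\le l}\operatorname{artanh}(j/N)$ with an integral.

Now let $u=2t/(N+1)-1\in(-1,1)$ and $y_l=p_l(t)/p_l(N+1)$. The recurrence becomes

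$$uy_l=A_ly_{l+1}+(1-A_l)y_{l-1},\qquad A_l=\frac{(l+1)(N+l+1)}{(2l+1)(N+1)}\in[\tfrac12,1].$$

Hence $|y_{l+1}-uy_l|\le|y_{l-1}-uy_l|$, which says that $Z_l=y_l^2+y_{l+1}^2-2uy_ly_{l+1}$ is nonincreasing. Thus $(1-u^2)y_{l+1}^2\le Z_l\le Z_0=1-u^2$, and $|y_{l+1}|\le1$. □

## VII. Main Result

We return to general kernels. A function in the definition of $E_\alpha$ has $|f|_k\le M_k$ by (2), and $|f|_{X,2}\le\sqrt\lambda$. Inserting these bounds in Theorem 1 proves our first main result.

**Theorem 3.** *Let $\mathcal X$ satisfy an interior cone condition, let $\mathcal K$ be a $C^{2k}$ kernel, and let $|\alpha|<k$ and $\lambda\ge0$. For all $s\ge h$ and all $r$ with $100ks/\kappa\le r\le R_0$, the error bound (3) holds with*

$$E_\alpha(X,\lambda)\le5\Big(\frac{2k^2}{\kappa r}\Big)^{|\alpha|}\exp\Big(\frac{120k^2s}{\kappa r}\Big)\Big(M_kr^k+\sqrt\lambda\,(h/s)^{n/2}\Big).$$

The choice $s=h$, $r=100kh/\kappa$ recovers (1), under the condition $h\le\kappa R_0/(100k)$. For interpolation it gives $E_0\le5(903h/\kappa)^k\,k!M_k$. The factor multiplying $h^k$ and the derivative bound $k!M_k$ is thus exponential in $k$ and free of $n$. By comparison, [1] requires $h\le QR_0$ with $Q\le\kappa^2/(8k^2)$. The proof there yields a factor of at least $(2n/Q)^k/k!$, although $(2/Q)^k$ is left out of the printed constant. Other choices of $s$ and $r$ improve the order.

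**Corollary 1.** *Let $s=\max\{h,(\lambda h^n)^{1/(2k+n)}\}$, and suppose $s\le\kappa R_0/(100k)$. Then $E_\alpha(X,\lambda)\le Cs^{k-|\alpha|}$, where $C$ depends only on $k$, $\kappa$ and $M_k$. Over kernels of bounded $C^{2k}$ norm this order is optimal, even for exact data.*

*Proof.* Take $r=100ks/\kappa$ in Theorem 3, and note that $\sqrt\lambda(h/s)^{n/2}\le s^k$.

For optimality, let $\mathcal X=[0,1]^n$ and $X=\{1/q,2/q,\dots,1\}^n$, so that $h=\sqrt n/q$. Fix a smooth $\chi$ with compact support in $(-1,1)^n$ and $\chi(0)=1$. Put $g(x)=s^k\chi(\sqrt n\,x/s)$ and $\mathcal K(x,y)=g(x)g(y)$. The $C^{2k}$ norm of $\mathcal K$ is bounded independently of $s\le1$, and $\|g\|_{\mathcal H}=1$.

If $s=h$, then $g|_X=0$ and $\hat g_\lambda=0$. Otherwise $|g|_{X,2}^2\le Cs^{2k}(s/h)^n=C\lambda$, and $g-\hat g_\lambda=\lambda g/(\lambda+|g|_{X,2}^2)$. In both cases $\|D^\alpha(g-\hat g_\lambda)\|_{\mathcal X}$ is at least a constant times $s^{k-|\alpha|}$. □

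**Corollary 2.** *Let $\mathcal X$ satisfy an interior cone condition, let $\mathcal K$ have type $(a,\beta)$, let $\lambda>0$, and put $\Lambda=\log(1/(\lambda h^n))$. Define*

$$(k_0,r_0)=\begin{cases}(\Lambda,\ \Lambda^{1-1/\beta}),&\beta\le1,\\(\Lambda/\log\Lambda,\ 1),&\beta>1,\end{cases}\qquad J=\frac{k_0^2}{r_0}.$$

*There is $C=C(\mathcal K,\mathcal X,\alpha)$ such that, if $\Lambda\ge C$ and $Chk_0\le r_0$, then*

$$E_\alpha(X,\lambda)\le C\sqrt\lambda\,J^{|\alpha|}(hJ)^{n/2}e^{ChJ}.$$

*Proof.* We have $(k!M_k)^2\le\int|\xi|^{2k}S(\xi)\,d\xi$, so Definition 1 gives $M_k\le(C_1k^{1/\beta-1})^k$. For $\beta\le1$ take $k=\lceil\Lambda\rceil$ and $r=\min\{R_0,1/(eC_1)\}\,k^{1-1/\beta}$. For $\beta>1$ take $k=\lceil\beta k_0/(\beta-1)\rceil$ and $r=R_0$. In both cases $M_kr^k\le e^{-\Lambda/2}=\sqrt{\lambda h^n}$ for large $\Lambda$. Now apply Theorem 3 with $s=\max\{h,1/J\}$. This is admissible because $k_0s/r_0=\max\{hk_0/r_0,1/k_0\}$ is small. □

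Our second main result shows that the factor $e^{ChJ}$ is really present, and gives its exact exponent.

**Theorem 4.** *Let $\mathcal X$ be the unit ball of $\mathbb R^n$, for any $n\ge1$, and let $\mathcal K$ have type $(a,\beta)$. Let $h\to0$ and $\lambda=\lambda(h)\to0$, and put $L=\log(1/\lambda)$, with $L=\infty$ if $\lambda=0$.*

1) *Let $\beta<1$. If $L\le a(\pi/2h)^\beta$ and $hL^{1+1/\beta}/\log(1/h)\to\infty$, then*

$$\log\frac{\mathcal E(h,\lambda)}{\sqrt\lambda}\sim\frac{\beta\,a^{-1/\beta}}{\pi(1+\beta)}\,hL^{1+1/\beta}.$$

*If $L\ge a(\pi/2h)^\beta$, and in particular for interpolation, then*

$$\log\mathcal E(h,\lambda)\sim-\frac a{2(1+\beta)}\Big(\frac\pi{2h}\Big)^\beta.$$

2) *Let $\beta=1$. Then*

$$\log\mathcal E(h,0)=\frac1{2h}\int_0^2\log\tanh\frac{\pi t}{2a}\,dt+O(\log(1/h)).$$

3) *Let $\beta>1$ and $m=\frac\beta{2(\beta-1)}\cdot\frac L{\log L}$. If $hm^2/\log(1/h)\to\infty$ and $\limsup hm<1$, then*

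$$\log\frac{\mathcal E(h,\lambda)}{\sqrt\lambda}\sim\frac{\Phi(hm)}h.$$

*Proof.* The function $\mathcal E$ is nondecreasing in $h$. We use Theorem 2 with $N=\lfloor1/h\rfloor-1$ for upper bounds and with $N=\lceil1/h\rceil+1$ for lower bounds. Errors of size $O(\log N)$ do not affect any of the claims. So it suffices to prove them with $\sqrt{\Sigma_N}$ in place of $\mathcal E$, for $N=1/h+O(1)$. Note that $\tau=\pi/(2h)+O(1)$.

*Part 1.* Put $L'=\min\{L,a\tau^\beta\}$, $\omega_0=(L'/a)^{1/\beta}\le\tau$ and $b_0(t)=\max\{1-|t|^\beta,0\}$. On $[-\tau,\tau]$, the weight $\lambda+e^{-a|\omega|^\beta}$ lies between one and two times $\exp(-L'+L'b_0(\omega/\omega_0))$. We claim that

$$\log\Sigma_N=-L'+(1+o(1))\frac{L'\omega_0}{2\tau}\int_{\mathbb R}b_0+O(1).\tag{9}$$

Both statements follow from (9), since $\int b_0=2\beta/(1+\beta)$ and $a\tau^\beta=a(\pi/2h)^\beta+O(1)$.

If $c_1=1$, Jensen's formula shows that $\log|\psi_c|$ has nonnegative mean on $[-\tau,\tau]$. By concavity of the logarithm, $\log c^{\top}Tc$ is then at least the mean of the logarithm of the weight. This is the lower bound in (9).

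For the upper bound, fix $\eta>0$. Choose an even band-limited function $b\ge b_0$ with $b(t)=O(t^{-2})$ and $\int b\le(1+\eta)\int b_0$. One such function is a small multiple of $\operatorname{sinc}^2$ plus the convolution of $b_0$ with a sufficiently narrow Fejér kernel. By Poisson summation,

$$L'\sum_{l\in\mathbb Z}b\Big(\frac{\omega+2\tau l}{\omega_0}\Big)=\frac{L'\omega_0}{2\tau}\sum_{j\in\mathbb Z}\hat b(j\delta\omega_0)\,e^{\mathrm ij\delta\omega}=2\operatorname{Re}P(e^{\mathrm i\delta\omega}).$$

Here $P$ is a real polynomial of degree $O_\eta(N/\omega_0)$, with $2P(0)=\frac{L'\omega_0}{2\tau}\int b$. Summing the moduli of its coefficients gives $|P|=O_\eta(L')$ on the closed unit disc.

Truncating the exponential series for $e^{-P}$ after $O_\eta(L')$ terms gives a real polynomial $Q$ with $|Qe^P-1|\le1/2$ on the disc. Its degree is $O_\eta(N{L'}^{1-1/\beta})=o(N)$. For any $i$, we can therefore place the coefficients of $Q/Q(0)$ either at positions $i,i+1,\dots$ or at positions $i,i-1,\dots$. The resulting vector $c$ has $c_i=1$ and

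$$|\psi_c(\omega)|^2\le9\,e^{2P(0)}e^{-L'b_0(\omega/\omega_0)}.$$

Hence $\Sigma_N\le18\,e^{2P(0)-L'}$. Letting $\eta\to0$ proves (9).

*Part 2.* Let $T_0$ have entries $\operatorname{sech}\frac{\pi(t_j-t_l)}{2a}$. Then

$$c^{\top}T_0c=\frac a\pi\int_{\mathbb R}|\psi_c(\omega)|^2\operatorname{sech}(a\omega)\,d\omega.$$

Since $|\psi_c|$ has period $2\tau$ and $\lambda=0$, this lies between constant multiples of $N\,c^{\top}Tc$. With $y_j=e^{\pi t_j/a}$, the entries of $T_0$ are $2\sqrt{y_jy_l}/(y_j+y_l)$. Cauchy's determinant formula gives

$$\frac1{(T_0^{-1})_{ii}}=\prod_{j\ne i}\tanh^2\frac{\pi(t_i-t_j)}{2a}.$$

This is largest at $i=1$. Thus $\log\sqrt{\Sigma_N}=\sum_{j=1}^{N-1}\log\tanh\frac{\pi j\delta}{2a}+O(\log N)$. The summand is monotone in $j$, so the sum differs from $\delta^{-1}\int_0^2\log\tanh\frac{\pi t}{2a}\,dt$ by $O(\log N)$.

*Part 3.* Note that $2(1-1/\beta)\,m\log m\sim L$ and $\log N=o(L)$. Fix a small $\eta>0$.

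For the upper bound, let $k=\lceil(1+\eta)m\rceil<N$ and fix $i$. Let $q$ be a polynomial of degree less than $k$. Then $q(i)$ is the derivative at $i$ of $(t-i)q(t)$. Expand the latter in $P_0,\dots,P_k$, and apply Lemma 4 and Markov's inequality on $[0,N+1]$. This gives

$$|q(i)|\le N^C\,\Gamma_{k,N}\Big(\sum_{j\ne i}q(j)^2\Big)^{1/2}.$$

By duality there is $c$ with $c_i=1$ and $|c|\le N^C\Gamma_{k,N}$ that annihilates all polynomials of degree less than $k$. Taylor's theorem gives $|\psi_c(\omega)|\le\sqrt N\,|c|\,|\omega|^k/k!$. For small $h$ it follows that

$$c^{\top}Tc\le|c|^2\big(\lambda+(Ck^{1/\beta-1})^{2k}\big)\le2\lambda|c|^2.$$

Hence $\sqrt{\Sigma_N/\lambda}\le N^C\Gamma_{k,N}$.

For the lower bound, let $l=\lfloor(1-\eta)m\rfloor$ and $b=l^{1-1/\beta}$. Take $P_l$ for $N-1$ nodes, write $\Gamma=\Gamma_{l,N-1}$, and put

$$\phi(t)=\frac{P_l((t-t_1)/\delta)}{P_l(0)}\operatorname{sinc}^{l+1}\Big(\frac{t-t_1}b\Big).$$

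Then $\phi(t_1)=1$ and $\sum_{j=2}^N\phi(t_j)^2\le\Gamma^{-2}$. By Lemma 4 the polynomial factor is bounded by 1 on $[t_1,t_1+2]$. By Chebyshev's inequality it is bounded by $(2+2|t-t_1|)^l$ on $\mathbb R$. Hence $\|\phi\|_{L_2}\le\sqrt{\pi b}\,(2+2b)^l$.

The bandwidth of $\phi$ is at most $(l+1)/b$, which is $O(l^{1/\beta})$ and at most $\tau$. For any $c$ with $c_1=1$, the identity $\sum_jc_j\phi(t_j)=\frac1{2\pi}\int\hat\phi\,\psi_c$ and Cauchy–Schwarz give

$$1\le\Big|\sum_{j=1}^Nc_j\phi(t_j)\Big|+\frac{|c|}\Gamma\le\sqrt{c^{\top}Tc}\,\Big(\sqrt N\,e^{O(l)}b^l+\frac1{\sqrt\lambda\,\Gamma}\Big).$$

The first term in the bracket is $e^{(1-\eta+o(1))L/2}$. The second is $e^{(1+o(1))L/2}$, because $\log\Gamma=O(l+\log N)=o(L)$. So $\sqrt{\Sigma_N/\lambda}\ge\Gamma/2$ for small $h$.

Lemma 4 evaluates both bounds. Letting $\eta\to0$, and using the continuity and positivity of $\Phi(t)/t^2$, completes the proof. □

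The first inequality of Theorem 2 did not use that the sample points lie inside the ball. After rescaling, the upper bounds of Theorem 4 therefore hold on any union of balls of a fixed radius. The expressions in Part 1 are unchanged by this rescaling, so they bound the error on every domain with a uniform interior ball condition.

## VIII. Discussion

### A. Smoothing Parameter Selection

The rule $\lambda\le h^{2k}$ in [1] and [3] matches $\sqrt\lambda$ to the interpolation error. Corollary 1 shows that exceeding it costs much less than (1) suggests. The estimate and its derivatives of order below $k$ converge whenever $h\to0$ and $\lambda h^n\to0$. In particular they converge for fixed $\lambda$, where (1) gives no convergence.

For smooth kernels the matching rule fails in the opposite direction. For a Gevrey kernel with interpolation error $\mathcal E_0=\mathcal E(h,0)$, Theorem 4 shows that the interpolation exponent is reached only when $\sqrt\lambda\le\mathcal E_0^{1+\beta+o(1)}$.

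For the exponential quadratic kernel, Corollary 2 gives an error of $O(\sqrt\lambda)$ as long as $L=O(h^{-1/2}\log(1/h))$. In the range covered by Part 3 of Theorem 4, the ratio $\mathcal E/\sqrt\lambda$ grows faster than any power of $1/h$.

For $\lambda>0$ the lower bounds of Theorem 4 concern (3), which allows perturbed data. The same amplification occurs with exact data, for some value of the smoothing parameter. To see this, let $\mathcal K_x=\mathcal K(\cdot,x)$ and $A=\sum_{y\in X}\mathcal K_y\otimes\mathcal K_y$. The worst case error at $x$ for exact data, $\|g\|_{\mathcal H}\le1$ and parameter $\mu$ is $b_\mu(x)=\mu\|(A+\mu)^{-1}\mathcal K_x\|_{\mathcal H}$. Therefore

$$\frac{E_0(X,\lambda)^2}\lambda=\sup_x\big\langle(A+\lambda)^{-1}\mathcal K_x,\mathcal K_x\big\rangle=\sup_x\int_\lambda^\infty\frac{b_\mu(x)^2}{\mu^2}\,d\mu\le\mathcal K(0,0)+L\sup_{x,\ \lambda\le\mu\le1}\frac{b_\mu(x)^2}\mu.$$

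### B. Kernel-based Quadrature

For a probability measure $P$ on $\mathcal X$, integrating $\hat g_\lambda$ gives a rule $\sum_{x\in X}w_xy_x$. By (3), its error for exact data is at most $E_0\|g\|_{\mathcal H}$. All the upper bounds above therefore apply, and $P$ need not have a density.

Taking $g=0$ in (3) also gives $|w|\le E_0/\sqrt\lambda$. Under the conditions of Corollary 2 we get $|w|\le C(hJ)^{n/2}e^{ChJ}$, which controls the sensitivity of the rule to noise at arbitrary scattered points.

## IX. Conclusions and Further Work

We have replaced the bound of [1] by one of optimal order in $h$ and $\lambda$, with constants that are explicit in $k$ and free of the dimension. For the standard smooth kernels on a ball we have reduced the worst case over scattered sets to a single Toeplitz matrix, and used this to find exact exponents.

Some questions remain open. For $\beta=1$ and $\lambda>0$, Theorem 2 characterises the error, but we have no closed form for its exponent. We have not determined exact exponents on domains with corners, where Corollary 2 gives upper bounds only. We have also made no attempt to optimise the numerical constants in Theorem 3.

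## References

[1] D. Young and D. Leith, "New convergence rates for function approximation using kernel methods."

[2] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[3] H. Wendland and C. Rieger, "Approximate interpolation with applications to selecting smoothing parameters," *Numer. Math.*, vol. 101, pp. 729–748, 2005.

[4] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, "An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing," *Numer. Math.*, vol. 107, pp. 181–211, 2007.

[5] A. Lederer, J. Umlauft, and S. Hirche, "Posterior variance analysis of Gaussian processes with application to average learning curves," arXiv:1906.01404, 2019.

[6] W. R. Madych and S. A. Nelson, "Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation," *J. Approx. Theory*, vol. 70, pp. 94–114, 1992.

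[7] C. Rieger and B. Zwicknagl, "Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning," *Adv. Comput. Math.*, vol. 32, pp. 103–129, 2010.

[8] C. Rieger and B. Zwicknagl, "Improved exponential convergence rates by oversampling near the boundary," *Constr. Approx.*, vol. 39, pp. 323–341, 2014.

[9] R. B. Platte, "How fast do radial basis function interpolants of analytic functions converge?" *IMA J. Numer. Anal.*, vol. 31, pp. 1578–1597, 2011.

[10] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[11] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, pp. 970–983, 1992.

[12] E. A. Rakhmanov, "Bounds for polynomials with a unit discrete norm," *Ann. of Math.*, vol. 165, pp. 55–88, 2007.

[13] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Rev.*, vol. 53, pp. 308–318, 2011.

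[14] B. Adcock, R. B. Platte, and A. Shadrin, "Optimal sampling rates for approximating analytic functions from pointwise samples," arXiv:1610.04769, 2016.

[15] A. Olevskii and A. Ulanovskii, "On multi-dimensional sampling and interpolation," *Anal. Math. Phys.*, vol. 2, pp. 149–170, 2012.

[16] A. Glazyrin, R. Karasev, and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382, 2021.

[17] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[18] D.-X. Zhou, "Derivative reproducing properties for kernel methods in learning theory," *J. Comput. Appl. Math.*, vol. 220, pp. 456–463, 2008.

[19] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and kernel methods: A review on connections and equivalences," arXiv:1807.02582, 2018.

[20] R. P. Boas, *Entire Functions*. Academic Press, 1954.

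[21] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, pp. 29–32, 1934.

[22] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, vol. 11, pp. 216–220, 1974.

[23] W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.
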